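\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\obs}{\mathrm{obs}}

\title{A Short Proof and a Sharp Correction of the Bayes Risk Bound\\ for Multi-tissue Empirical Bayes Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regression model of Xue and Li pools genetic effects across tissues through a prior with a Gaussian component and an atom at zero. Their main theorem says that the oracle posterior mean minimizes the Bayes risk, and bounds its gain over least squares from below by a weighted sum of two Gaussian tail probabilities. In this paper, we show that the bound is false as printed in the arXiv version, and we give a short proof of the theorem with one coefficient corrected. Specifically, the factor $\sigma^2/(\sigma^2+\eta)$ on the first tail probability must be squared, and no larger replacement is valid in general. The proof uses orthogonality, one Cauchy--Schwarz inequality and Markov's inequality. It needs no formula for the posterior, gives a stronger bound than the corrected statement, and also covers missing responses.
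\end{abstract}

\noindent\textit{Keywords:} Bayes risk; eQTL; Linear Bayes; Missing data; Mixture model.

\section{Introduction}

Studies of expression quantitative trait loci (eQTLs) relate the expression of a gene to nearby genetic variants. When a gene is measured in many tissues with few samples in each, it is natural to pool the tissues. \citet{Flutre} and \citet{Li} did so for one variant at a time. \citet{XL} treated the variants jointly, with one regression per tissue and a common mixture prior for the coefficients. \citet{CX} later studied linear shrinkage for the same regressions. The main result of \citet{XL}, their Theorem 1, makes two assertions: the oracle estimator has minimum Bayes risk, and it improves on ordinary least squares (OLS) by at least an explicit amount.

The risk of a posterior mean under a mixture prior is hard to compute, but there are classical ways to bound it. The posterior mean does at least as well as the best linear rule, whose risk involves only two moments \citep{Hartigan,EM}. For Gaussian noise, the same comparison follows from the identity of \citet{Brown} and the Cram\'er--Rao inequality. The closest work to our argument is Theorem 1 of \citet{Flam}. For Gaussian mixtures, it places the Bayes risk between that of a rule which is told the mixture component and that of the best linear rule. We use both comparisons, and we prove the forms that we need.

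In this paper, we make three contributions. First, we show by a one-dimensional example that the inequality in Theorem 1 of \citet{XL} is false, so that the theorem cannot be proved as printed. Second, we prove the theorem with a single coefficient changed, and we show that the new coefficient is the largest possible. The proof does not use the posterior formula, the mixture density or the law of the data within each component. Third, the same argument gives the corresponding correction of their Theorem 3 on missing data. The optimality of the posterior mean and the linear comparison are standard. What we add is the counterexample, the sharp coefficient, and an elementary inequality showing that the linear comparison dominates each tail term separately.

Statement numbers refer to the arXiv version \citep{XL}. A journal version has since appeared \citep{XL26}. We have not seen its full text or the supplement containing the original proofs, so we make no claim about either, and we cannot compare the proofs line by line.

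\section{The regression model across multiple tissues}

\subsection{Model and estimators}

Let $X$ be a fixed $n\times p$ matrix such that $G=X^TX$ is invertible. For tissue $t=1,\dots,m$, the model is
\[
Y^{(t)}=X\beta^{(t)}+\varepsilon^{(t)},\qquad \varepsilon^{(t)}\sim N_n(0,\sigma^2I_n).
\]
A latent indicator $I^{(t)}$ equals $1$ with probability $\tau_1\in(0,1)$ and $0$ with probability $\tau_0=1-\tau_1$. If $I^{(t)}=0$, then $\beta^{(t)}=0$. Given $I^{(t)}=1$, we have $\beta^{(t)}\sim N_p(\beta,\eta G^{-1})$. Here $\sigma,\eta>0$, the errors are independent of the indicators and coefficients, and the tissues are independent. The data are $Y=(Y^{(1)},\dots,Y^{(m)})$.

We fix a tissue $t$ and write
\[
\theta=\beta^{(t)},\qquad \hat\theta=G^{-1}X^TY^{(t)},\qquad \bar\theta=E(\theta\mid Y)=E(\theta\mid Y^{(t)}),\qquad s=\frac{\sigma^2}{\sigma^2+\eta}.
\]
Thus $\hat\theta$ is the OLS estimator and $\bar\theta$ is the oracle estimator. \citet{XL} give the closed form
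\begin{equation}\label{closed}
\bar\theta=P(I^{(t)}=1\mid Y^{(t)})\,\{s\beta+(1-s)\hat\theta\}.
\end{equation}
Our proofs of the theorems do not use \eqref{closed}. We recover it in passing in Section \ref{sec:B}.

\subsection{Bayes risk}

An estimator $\delta$ is any measurable function of $Y$ with values in $\mathbb R^p$. It may depend on the known parameters $\tau_1,\beta,\eta,\sigma$. For a symmetric positive definite matrix $\Delta$, the Bayes risk of $\delta$ and the gain of the oracle over OLS are
\[
R(\delta)=E\{(\delta-\theta)^T\Delta(\delta-\theta)\},\qquad D=R(\hat\theta)-R(\bar\theta).
\]
We write $\|\cdot\|$ for the Euclidean norm, and $\lambda_{\min}$ and $\lambda_{\max}$ for the smallest and largest eigenvalues. Let $L=\lambda_{\max}(G^{1/2})$, and let $\varphi(r)=P(\|Z\|>r)$ for $Z\sim N_p(0,I_p)$. For $\alpha>0$, we define two decreasing functions of $x\ge0$,
\[
q_1(x)=\varphi\left\{\frac{L(x+\alpha)}{(\sigma^2+\eta)^{1/2}}\right\},\qquad
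q_0(x)=\varphi\left\{\frac{L(x+\alpha)}{\sigma}\right\}.
\]

\section{Statistical properties}

In this notation, Theorem 1 of \citet{XL} asserts that $\bar\theta$ minimizes $R$ and that, for every $\alpha>0$,
\begin{equation}\label{printed}
D\ge\alpha^2\lambda_{\min}(\Delta)\left\{s\,\tau_1\,q_1(2\|\beta\|)+s\,\tau_0\,q_0(\|\beta\|)\right\}.
\end{equation}
The following theorem is the corrected statement, in a stronger form.

\begin{thm}\label{main}
The oracle estimator satisfies $R(\bar\theta)=\inf_\delta R(\delta)$. Let $v=E\|\hat\theta-\theta\|^2=\sigma^2\tr(G^{-1})$ and $b=\|\beta\|/2$. Then, for every $\alpha>0$,
\begin{equation}\label{strong}
\frac{D}{\lambda_{\min}(\Delta)}\ \ge\ \frac{v^2}{v/s+b^2}\ \ge\ \alpha^2\max\left\{s^2q_1(b),\ s\,q_0(b)\right\}.
\end{equation}
In particular,
\begin{equation}\label{corrected}
D\ge\alpha^2\lambda_{\min}(\Delta)\left\{s^2\,\tau_1\,q_1(2\|\beta\|)+s\,\tau_0\,q_0(\|\beta\|)\right\}.
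\end{equation}
\end{thm}

Theorem \ref{main} confirms that the oracle estimator is strictly better than OLS for all parameter values. Inequality \eqref{corrected} differs from \eqref{printed} only in the coefficient $s^2$ of the first term. The next proposition shows that this change is forced.

\begin{prop}\label{sharp}
\textup{(i)} Inequality \eqref{printed} fails for
\[
p=1,\quad G=\Delta=1,\quad \sigma^2=1,\quad \eta=99,\quad \beta=0,\quad \tau_1=0.9,\quad \alpha=10.
\]
Its left side is at most $0.109$, and its right side exceeds $0.28$.

\textup{(ii)} Fix any $\sigma,\eta>0$. Suppose that a number $C$ satisfies
\[
D\ge C\alpha^2\lambda_{\min}(\Delta)\,\tau_1\,q_1(2\|\beta\|)
\]
for all $p$, $X$, $\Delta$, $\beta$, $\tau_1$ and $\alpha$. Then $C\le s^2$.
\end{prop}

By part (ii), the coefficient $s^2$ could not be increased even if the second term of \eqref{corrected} were dropped. The printed bound \eqref{printed} does hold when active tissues are rare enough, namely when $(1+\tau_1\eta/\sigma^2)^2\le1+\eta/\sigma^2$; see Section \ref{sec:D}.

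\section{The regression model with missing data}

Let $W^{(t)}$ be the diagonal zero--one matrix marking the observed entries of $Y^{(t)}$. Let $W$ collect these matrices, and let $Y_{\obs}$ collect the observed responses. With $G_W=X^TW^{(t)}X$, the two estimators become
\[
\hat\theta_{\obs}=G_W^{-1}X^TW^{(t)}Y^{(t)},\qquad \bar\theta_{\obs}=E(\theta\mid Y_{\obs},W).
\]
We work in the setting of Section 5 of \citet{XL}, where $G_W$ is invertible, as the definition of OLS requires, and
\begin{equation}\label{mar}
\hat\theta_{\obs}\mid\theta,W^{(t)}\sim N_p(\theta,\sigma^2G_W^{-1}).
\end{equation}
Relation \eqref{mar} holds, for example, when $W$ is independent of the coefficients and errors. Put
\[
D_{\obs}=R(\hat\theta_{\obs})-R(\bar\theta_{\obs}),\qquad v_{\obs}=\sigma^2E\tr(G_W^{-1}),\qquad \kappa=\lambda_{\min}(G)/\lambda_{\max}(G).
\]

\begin{thm}\label{missing}
The estimator $\bar\theta_{\obs}$ minimizes $R$ among all measurable functions of $(Y_{\obs},W)$, and \eqref{strong} holds with $D_{\obs}$ and $v_{\obs}$ in place of $D$ and $v$. Moreover, for every $\alpha>0$,
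\begin{equation}\label{corrected-m}
D_{\obs}\ge\kappa\alpha^2\lambda_{\min}(\Delta)\left\{s^2\,\tau_1\,q_1\bigl((1+\kappa)\|\beta\|\bigr)+s\,\tau_0\,q_0(\kappa\|\beta\|)\right\}.
\end{equation}
\end{thm}

Inequality \eqref{corrected-m} is the bound in Theorem 3 of \citet{XL}, again with $s^2$ in place of $s$ in the first term. The change is needed here too, since their bound reduces to \eqref{printed} when $\kappa=1$ and nothing is missing.

\section{Discussion}

The gain of the oracle over OLS is the mean squared distance between the two estimators, measured by $\Delta$. We bound this distance from below by testing their difference against one random vector, the centered OLS estimator. Only two moments of the prior and the errors enter. Hence Theorem \ref{main} holds for the posterior mean under any prior with the same mean and covariance, and any centered errors with covariance $\sigma^2I_n$ that are independent of the coefficients. The Gaussian tails in \eqref{corrected} are not needed to describe the gain, since the middle term of \eqref{strong} is both simpler and at least as large.

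Our results concern known prior parameters. The convergence of the plug-in estimator to the oracle as $m\to\infty$, which is Theorem 2 of \citet{XL}, is a separate statement. We neither use nor reprove it, and the counterexample does not bear on it.

\appendix
\section*{Supplementary materials}

\section{Proof of Theorem \ref{main}}\label{sec:A}

\emph{Step 1: orthogonality.} Since $\bar\theta=E(\theta\mid Y)$, the vector $\theta-\bar\theta$ is orthogonal in $L^2$ to every square-integrable function of $Y$. An estimator $\delta$ with finite risk is square-integrable, so
\[
R(\delta)-R(\bar\theta)=E\{(\delta-\bar\theta)^T\Delta(\delta-\bar\theta)\}\ge\lambda_{\min}(\Delta)\,E\|\delta-\bar\theta\|^2 .
\]
This proves optimality, and gives $D\ge\lambda_{\min}(\Delta)E\|\hat\theta-\bar\theta\|^2$.

\medskip
\noindent\emph{Step 2: the first inequality in \eqref{strong}.} Let $e=\hat\theta-\theta=G^{-1}X^T\varepsilon^{(t)}$. We use only that
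\begin{equation}\label{facts}
E(e\mid\theta)=0,\qquad v=E\|e\|^2\ge\sigma^2\tr(G^{-1}).
\end{equation}
Put $U=\hat\theta-E\theta=e+(\theta-E\theta)$. The two summands are orthogonal, and $\theta$ has covariance $\tau_1\eta G^{-1}+\tau_0\tau_1\beta\beta^T$. Since $\tau_0\tau_1\le1/4$, we get
\begin{equation}\label{moments}
E(e^TU)=v,\qquad E\|U\|^2=v+\tau_1\eta\tr(G^{-1})+\tau_0\tau_1\|\beta\|^2\le v/s+b^2 .
\end{equation}
As $U$ is a function of $Y$, Step 1 lets us replace $\theta$ by $\bar\theta$ in $E\{(\hat\theta-\theta)^TU\}$. The Cauchy--Schwarz inequality then gives
\[
v^2=\left[E\{(\hat\theta-\bar\theta)^TU\}\right]^2\le(v/s+b^2)\,E\|\hat\theta-\bar\theta\|^2 .
\]

\medskip
\noindent\emph{Step 3: the second inequality in \eqref{strong}.} Let $c>0$, $V\ge pc^2$ and $r=\alpha+b$. We have $E\|Z\|^2=p$ and $E\|Z\|^4=p(p+2)\le3p^2$. By Markov's inequality, $\varphi(r/c)$ is therefore at most $V/r^2$ and at most $3V^2/r^4$. Since $3\alpha b\le r^2$,
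\begin{equation}\label{tail}
\alpha^2(V+b^2)\,\varphi(r/c)\le V^2\left(\frac{\alpha^2}{r^2}+\frac{3\alpha^2b^2}{r^4}\right)\le V^2\,\frac{\alpha^2+\alpha b}{r^2}\le V^2 .
\end{equation}
By \eqref{facts}, $v\ge p\sigma^2/L^2$. We may thus take $(c^2,V)=(\sigma^2/(sL^2),\,v/s)$ and $(c^2,V)=(\sigma^2/L^2,\,v)$, which give, respectively,
\[
s^2\alpha^2q_1(b)\le\frac{v^2}{v/s+b^2},\qquad
s\,\alpha^2q_0(b)\le\frac{sv^2}{v+b^2}\le\frac{v^2}{v/s+b^2}.
\]
This proves \eqref{strong}. Inequality \eqref{corrected} follows because $q_0$ and $q_1$ are decreasing and $\tau_0+\tau_1=1$. \qed

\section{Proof of Proposition \ref{sharp}}\label{sec:B}

We compare $\bar\theta$ with the rule that is told $I^{(t)}$, as in \citet{Flam}. Given $I^{(t)}=1$, the residual
\[
\theta-\{s\beta+(1-s)\hat\theta\}=s(\theta-\beta)-(1-s)e
\]
is centered and jointly Gaussian with $Y^{(t)}$. Its covariance with $Y^{(t)}$ is $\{s\eta-(1-s)\sigma^2\}G^{-1}X^T=0$, so the two are conditionally independent. Its own covariance is $(1-s)\sigma^2G^{-1}$. Hence
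\[
E(\theta\mid Y,I^{(t)})=I^{(t)}\{s\beta+(1-s)\hat\theta\},
\]
which also yields \eqref{closed}. This rule has mean squared error $\tau_1(1-s)v$, and $\bar\theta$ cannot do better, because it conditions on less. For $\Delta=I_p$, we conclude that
\begin{equation}\label{upper}
D\le v-\tau_1(1-s)v=(\tau_0+\tau_1s)\,v .
\end{equation}

(i) Here $v=1$ and $s=0.01$, so $D\le0.109$ by \eqref{upper}. The first term on the right of \eqref{printed} is $0.9\,\varphi(1)=0.9\times0.3173\ldots>0.28$.

(ii) Take $G=\Delta=I_p$, $\beta=0$ and $\alpha^2=\gamma p(\sigma^2+\eta)$, where $0<\gamma<1$. Then $v=p\sigma^2$, and the hypothesis together with \eqref{upper} gives
\[
C\gamma\tau_1\,\varphi(\sqrt{\gamma p})\le s(\tau_0+\tau_1s).
\]
By the law of large numbers, $\varphi(\sqrt{\gamma p})\to1$ as $p\to\infty$. Letting then $\gamma\to1$ and $\tau_1\to1$, we obtain $C\le s^2$. \qed

\section{Proof of Theorem \ref{missing}}\label{sec:C}

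Let $e=\hat\theta_{\obs}-\theta$. Since $W^{(t)}$ takes finitely many values and $G_W\preceq G$, relation \eqref{mar} shows that $e$ is square-integrable, with
\[
E(e\mid\theta)=0,\qquad E(ee^T)=\sigma^2E(G_W^{-1})\succeq\sigma^2G^{-1}.
\]
Thus \eqref{facts} holds for $v_{\obs}$, and Section \ref{sec:A} applies with $(Y_{\obs},W)$ as the data. This proves optimality and \eqref{strong}.

For \eqref{corrected-m}, it suffices to show that $D_{\obs}/\lambda_{\min}(\Delta)$ is at least each of
\[
\kappa s^2\alpha^2q_1\bigl((1+\kappa)\|\beta\|\bigr)\qquad\text{and}\qquad\kappa s\,\alpha^2q_0(\kappa\|\beta\|).
\]
The first bound follows from \eqref{strong}, and so does the second if $\kappa\ge1/2$.

If $\kappa<1/2$, then $p\ge2$ and $p-1\ge\kappa p$. Let $\Pi$ be the orthogonal projection onto a $(p-1)$-dimensional subspace orthogonal to $\beta$, and put
\[
v_\Pi=E\|\Pi e\|^2\ge\sigma^2\tr(\Pi G^{-1})\ge\kappa p\sigma^2/L^2 .
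\]
Repeat Step 2 with $U=\Pi(\hat\theta_{\obs}-E\theta)$. Since $\Pi\beta=0$, we now have $E(e^TU)=v_\Pi$ and $E\|U\|^2\le v_\Pi/s$. Therefore
\[
\frac{D_{\obs}}{\lambda_{\min}(\Delta)}\ge s\,v_\Pi\ge\frac{\kappa sp\sigma^2}{L^2}\ge\kappa s\,\alpha^2q_0(0)\ge\kappa s\,\alpha^2q_0(\kappa\|\beta\|),
\]
where the third inequality is Markov's. \qed

\section{A range in which the printed bound holds}\label{sec:D}

Let $k=1+\tau_1\eta/\sigma^2$, so that $sk=\tau_1+s\tau_0$. The condition stated after Proposition \ref{sharp} is $sk^2\le1$. It implies $1/(sk)\ge k$ and $1/k\ge sk\ge\tau_0\tau_1$.

Inequality \eqref{tail} is valid for every $b\ge0$. With $\|\beta\|$ in place of $b$, it bounds both $s\alpha^2q_1(\|\beta\|)$ and $\alpha^2q_0(\|\beta\|)$ by $v^2/(v+s\|\beta\|^2)$. Hence the right side of \eqref{printed}, divided by $\lambda_{\min}(\Delta)$, is at most
\[
\frac{skv^2}{v+s\|\beta\|^2}=\frac{v^2}{v/(sk)+\|\beta\|^2/k}\le\frac{v^2}{kv+\tau_0\tau_1\|\beta\|^2}.
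\]
The last denominator is the exact value of $E\|U\|^2$ in \eqref{moments}. By Steps 1 and 2, the last fraction is at most $D/\lambda_{\min}(\Delta)$. \qed

\end{document}
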